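# On the Dimension Needed for Benign Overfitting with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the input dimension $d$ must grow with the sample size $n$ for Gaussian kernel interpolation to tolerate label noise, when the bandwidth is kept at the scale of the data. The threshold is $d\asymp\log n$. For every non-atomic input distribution, the risk diverges if $d=o(\log n)$ and does not tend to zero if $d=O(\log n)$. Both statements follow from a deterministic bound on the number of nearly equal eigenvalues of a rescaled Gram matrix. We then show that both are sharp. On the sphere, we prove that the heuristic risk formula given by Gaussian universality is correct whenever $\log_2n\le d\le n^{o(1)}$. As a consequence, overfitting can be tempered at $d\asymp\log n$, and benign however slowly $d/\log n$ diverges.

## 1. Introduction

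Kernel interpolation, or ridgeless regression, returns the function of least RKHS norm that fits the training labels exactly. Following Mallinar et al. (2022), its overfitting of noisy labels is called *benign* if the excess risk tends to zero, *tempered* if it stays bounded away from zero and infinity, and *catastrophic* if it diverges.

Rigorous results for concrete kernels are mostly of two kinds. The first concerns fixed dimension, where interpolation is inconsistent for Sobolev kernels (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023) and for shift-invariant kernels on a grid (Beaglehole et al., 2023). The second concerns dimension polynomial in $n$, where overfitting is often benign (Liang et al., 2020; Ghorbani et al., 2021; Barzilai and Shamir, 2024).

For the Gaussian kernel, the range in between has been studied through the *Gaussian universality ansatz*, which treats the eigenfunctions of the kernel as independent Gaussian variables (Canatar et al., 2021; Simon et al., 2023). The ansatz predicts catastrophic overfitting in fixed dimension (Mallinar et al., 2022). Medvedev et al. (2024) asked how slowly the dimension may grow without this happening. Assuming the ansatz, they found benign overfitting on the sphere along a sequence with $\log d\asymp\sqrt{\log n}$, and inconsistency for a class of kernels at $d=\log_2n$. This leaves the following question about the actual estimator:

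> With the bandwidth kept at the scale of the data, how large must the dimension be for the Gaussian kernel to escape catastrophic overfitting, and how large for it to overfit benignly?

We answer both parts, without the ansatz. The argument has two steps:

1. We bound the number of eigenvalues that a diagonally rescaled Gaussian Gram matrix can have in a band. It follows that, for *every* non-atomic input distribution, the variance diverges when $d=o(\log n)$ and does not vanish when $d=O(\log n)$.

2. We prove the predicted risk formula on the sphere for $\log_2n\le d\le n^{o(1)}$. It gives bounded risk at $d\asymp\log n$ and vanishing risk when $d/\log n\to\infty$, provided that $n$ avoids certain peaks. Hence neither condition in step 1 can be relaxed.

Sections 2 and 3 carry out the two steps. Section 4 discusses the assumptions, related techniques and what remains open.

## 2. The Spectrum of a Rescaled Gram Matrix

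Let $k(x,y)=\exp(-|x-y|^2/2h^2)$ on $\mathbb R^d$. Let $x_1,\dots,x_n$ be i.i.d. from $P$, with labels $y_a=f(x_a)+\xi_a$. Here $f\in L^2(P)$, and the noise variables are independent of each other and of the inputs, with mean zero and variance $\sigma^2>0$. Write $K$ for the Gram matrix and $k_x=(k(x,x_a))_{a\le n}$. The interpolant is
$$\hat f(x)=\sum_a\ell_a(x)y_a,\qquad \ell(x)=K^{-1}k_x .$$
Put $v(x)=|\ell(x)|^2$ and $V_n=\int v\,dP$. The excess risk, averaged over the noise, is
$$R_n=\Big\|f-\sum_af(x_a)\ell_a\Big\|_{L^2(P)}^2+\sigma^2V_n. \tag{1}$$

The objects $d,h,P,f$ are deterministic and may depend on $n$, while $\sigma$ is fixed. Let $X\sim P$ be an independent test point, and let
$$\nu=\mathbb E|X-\mathbb EX|^2/h^2 .$$

**Assumption 1** *$P$ has no atoms, and $\nu=o(\log n)$.*

The first part makes $K$ invertible almost surely. The second is examined in Section 4.1.

### 2.1. Counting the Eigenvalues in a Band

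List the monomials in $d$ variables in order of increasing degree, and let $S_d(r)$ be the sum of the degrees of the first $r$. In this subsection $h=1$, and $K$ is the Gram matrix of arbitrary distinct points $x_1,\dots,x_m$.

**Theorem 1** *Let $E$ be a positive diagonal matrix, $\beta>0$ and $c\ge1$. If $EKE$ has $r$ eigenvalues in $[\beta,c\beta]$ and $q$ eigenvalues above $c\beta$, then*
$$S_d(r)\le dq+c\sum_a|x_a|^2 .$$

**Proof.** Let $(e_\alpha)$ be the standard basis of $\ell^2(\mathbb N_0^d)$, and let $\phi(x)=\sum_\alpha x^\alpha e_\alpha/\sqrt{\alpha!}$. Then $\langle\phi(x),\phi(y)\rangle=e^{x\cdot y}$. So $EKE=\Phi^*\Phi$, where the $a$-th column of $\Phi$ is a positive multiple of $\phi(x_a)$.

For $l\le d$, let $A_l$ map $e_\alpha$ to $\sqrt{\alpha_l}\,e_{\alpha'}$, where $\alpha'$ is $\alpha$ with its $l$-th entry lowered by one. For a unit vector $w$ in the range of $\Phi$, put $\deg w=\sum_\alpha|\alpha|w_\alpha^2$, which is finite. Direct computation gives
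$$A_l\Phi=\Phi X_l,\qquad\sum_l\|A_lw\|^2=\deg w,\qquad\sum_l\|A_l^*w\|^2=\deg w+d,$$
where $X_l$ is the diagonal matrix of the $l$-th coordinates of the points.

Let $u_i$ be orthonormal eigenvectors of $EKE$, with eigenvalues $\mu_i>0$. The vectors $w_i=\Phi u_i/\sqrt{\mu_i}$ form an orthonormal basis of the range of $\Phi$, and
$$\langle w_j,A_lw_i\rangle=\sqrt{\mu_j/\mu_i}\;u_j^\top X_lu_i .$$
Put $\pi_{ij}=\sum_l(u_j^\top X_lu_i)^2$. These numbers are symmetric in $i,j$, and they sum to $\sum_a|x_a|^2$. The range of $\Phi$ is invariant under $A_l$, so Parseval's identity applies to $A_lw_i$, while Bessel's inequality applies to $A_l^*w_i$. They give
$$\deg w_i=\sum_j\pi_{ij}\frac{\mu_j}{\mu_i},\qquad \deg w_i+d\ge\sum_j\pi_{ij}\frac{\mu_i}{\mu_j}. \tag{2}$$

Let $H$ index the eigenvalues above $c\beta$, and $B$ those in the band. Subtract the first relation in (2) from the second and sum over $H$. The terms with both indices in $H$ cancel, which leaves
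$$\sum_{i\notin H,\,j\in H}\pi_{ij}\frac{\mu_j}{\mu_i}\le dq+\sum_{i\notin H,\,j\in H}\pi_{ij}\frac{\mu_i}{\mu_j}\le dq+\sum_{i\notin H,\,j\in H}\pi_{ij}.$$
If $i\in B$ and $j\notin H$, then $\mu_j/\mu_i\le c$. The first relation in (2) therefore yields
$$\sum_{i\in B}\deg w_i\le dq+\sum_{i\notin H,\,j\in H}\pi_{ij}+c\sum_{i\in B,\,j\notin H}\pi_{ij}\le dq+c\sum_a|x_a|^2 .$$
The left side equals $\sum_\alpha|\alpha|p_\alpha$, where $p_\alpha=\sum_{i\in B}\langle w_i,e_\alpha\rangle^2$. The $p_\alpha$ lie in $[0,1]$ and sum to $r$, so this is at least $S_d(r)$. ∎

We shall use the theorem for the inverse matrix, with some rows and columns deleted.

**Corollary 1** *Let $E$ be a non-negative diagonal matrix, $\beta>0$ and $c\ge1$. If $EK^{-1}E$ has $r$ eigenvalues in $[\beta,c\beta]$, then*
$$S_d(r)+dr\le dm+c\sum_a|x_a|^2 .$$

**Proof.** If $E$ is invertible, apply Theorem 1 to $E^{-1}KE^{-1}$ and use $q\le m-r$. Otherwise, enlarge the band slightly and replace $E$ by $E+\delta I$. For small $\delta$ the larger band holds at least $r$ eigenvalues, and $S_d(r)+dr$ increases with $r$. Now let the enlargement tend to zero. ∎

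### 2.2. Bounding the Variance from Below

If most leave-one-out predictions have small variance, a rescaling of $K^{-1}$ has many eigenvalues of comparable size. Corollary 1 limits how often this can happen.

**Theorem 2** *Let $P$ have no atoms and let $\nu<\infty$. For all $n,d,h$:*

*a) For every $M\ge1$,*
$$\mathbb P[1+v(X)\le M]\le87\,M\,(1+2\nu/d)\,n^{-1/(d+1)} .$$

*b) For every integer $t\ge1$ with $\binom{d+t-1}{d}\le n/2$,*
$$\mathbb E\min\{v(X),1\}\ge\frac{t-6\nu}{8(d+t)} .$$

**Proof.** Translate and rescale so that $\mathbb EX=0$ and $h=1$. Put $m=n+1$, $x_m=X$ and $\hat\nu=m^{-1}\sum_a|x_a|^2$, so that $\mathbb E\hat\nu=\nu$. Let $Q$ be the inverse Gram matrix of all $m$ points. By block inversion, the weights that predict at $x_a$ from the other points are $-Q_{ab}/Q_{aa}$. Hence each of the variables
$$v_a=\sum_{b\ne a}Q_{ab}^2/Q_{aa}^2$$
has the same law as $v(X)$.

For $\mathcal I\subset\{1,\dots,m\}$, let $C=EQE$, where $E_{aa}=Q_{aa}^{-1/2}$ on $\mathcal I$ and $E_{aa}=0$ elsewhere. The diagonal of $C$ is the indicator of $\mathcal I$. Since $2/(Q_{aa}Q_{bb})\le Q_{aa}^{-2}+Q_{bb}^{-2}$,
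$$\sum_{a\ne b}C_{ab}^2\le\sum_{a\in\mathcal I}v_a. \tag{3}$$

a) At most $(e(1+t/d))^d$ monomials have degree $\le t$, so the $i$-th monomial has degree at least $d(i^{1/d}/e-1)$. Summing over $i$ gives
$$S_d(r)+dr\ge\frac{d}{2e}\,r^{1+1/d}.$$
By Corollary 1, every band $[\beta,2\beta]$ therefore holds at most
$$r_*=2e(1+2\hat\nu/d)\,m^{d/(d+1)}$$
eigenvalues of $C$.

Take $\mathcal I=\{a:1+v_a\le M\}$. Then $C$ has rank and trace $|\mathcal I|$, and $\operatorname{tr}C^2\le M|\mathcal I|$ by (3). The eigenvalues below $1/4$ contribute at most $|\mathcal I|/4$ to the trace, and so do those above $4M$. The rest lie in the bands $[2^{1-i}M,2^{2-i}M]$, $i\ge0$, and contribute at most $8Mr_*$. Thus $|\mathcal I|\le16Mr_*$. Divide by $m$, take expectations, and use $32e<87$.

b) Take $\mathcal I=\{a:v_a\le1\}$ and put $Z=\sum_a\min\{v_a,1\}$. By (3), $\|C-I\|_F^2\le Z$. So the number $r$ of eigenvalues of $C$ in $[1/2,3/2]$ satisfies $m-r\le4Z$. At most $m/2$ monomials have degree below $t$, hence $S_d(r)\ge t(r-m/2)$. Corollary 1 gives
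$$t(r-m/2)\le d(m-r)+3m\hat\nu .$$
It follows that $4Z(d+t)\ge m(t/2-3\hat\nu)$, and taking expectations proves the claim. ∎

**Corollary 2** *Under Assumption 1, for any targets $f$:*

*a) If $d=o(\log n)$, then $R_n\to\infty$ in probability.*

*b) If $d\le A\log n$, there is $c_A>0$ such that $\mathbb P[R_n\ge c_A\sigma^2]\ge c_A$ for all large $n$.*

**Proof.** a) Put $u=\log n/(d+1)$, which diverges. For fixed $M>1$, the bound in Theorem 2 a) is $O(Mue^{-u})$. Markov's inequality, applied conditionally on the training inputs, gives
$$\mathbb P[V_n\le(M-1)/2]\le2\,\mathbb P[1+v(X)\le M]\to0 .$$
Now use (1).

b) Take $t=\lfloor c\log n\rfloor$, with $c=c(A)>0$ so small that $\binom{d+t}{t}\le(e(1+d/t))^t\le\sqrt n$ for large $n$. Since $\nu=o(t)$, Theorem 2 b) gives $\mathbb E\min\{V_n,1\}\ge c/(9(A+c))$ for large $n$. Let $c_A$ be half of this number. ∎

**Remark 1** *The divergence is not caused by rare events, such as two nearly equal inputs. If $\nu\le d$, the median of $1+v(X)$ is at least an absolute constant times $n^{1/(d+1)}$.*

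## 3. Analyzing Interpolation on the Sphere

Now let $P$ be uniform on the unit sphere of $\mathbb R^d$ and let $h$ be fixed, so that $\nu=h^{-2}$. Limits are taken along any sequence of pairs $(n,d)$ that satisfies the following condition, and inequalities are asserted for large $n$.

**Assumption 2** *$n\to\infty$ and $\log_2n\le d\le n^{o(1)}$.*

We use standard facts on spherical harmonics (Atkinson and Han, 2012). Let $Y_j(x)\in\mathbb R^{N_j}$ list an orthonormal basis of the harmonics of degree $j$, and put $L_j=N_0+\dots+N_j$. Then $Y_j(x)\cdot Y_j(y)=N_jP_j(x\cdot y)$, where $P_j(1)=1$ and $\int P_j(x\cdot y)^2dP(y)=1/N_j$. The kernel is $k(x,y)=\sum_j\lambda_jN_jP_j(x\cdot y)$, with (Minh et al., 2006)
$$\lambda_j=e^{-\nu}\,\Gamma(\tfrac d2)\,(2/\nu)^{d/2-1}I_{j+d/2-1}(\nu),\qquad N_j=\frac{2j+d-2}{j+d-2}\binom{j+d-2}{j}.$$
The Bessel recurrence $I_s(\nu)=\frac{2s+2}{\nu}I_{s+1}(\nu)+I_{s+2}(\nu)$ and the formula for $N_j$ give
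$$\frac{\nu}{2j+d+\nu}\le\frac{\lambda_{j+1}}{\lambda_j}\le\frac{\nu}{2j+d},\qquad\frac{d}{j+1}\le\frac{N_{j+1}}{N_j}\le\frac{2j+d}{j+1}. \tag{4}$$
The $\lambda_j$ decrease, the $N_j$ increase, and $e^{-2\nu}\le\lambda_0\le1$. By (4), $\lambda_{j+1}N_{j+1}\le\frac{\nu}{j+1}\lambda_jN_j$, so
$$\sum_{i>j}\lambda_iN_i\le e^\nu\lambda_jN_j. \tag{5}$$

The prediction of the ansatz is expressed through the numbers $\kappa>0$, $\gamma_j\in(0,1)$ and $\mathcal E\ge1$ defined by
$$\gamma_j=\frac{\lambda_j}{\lambda_j+\kappa},\qquad\sum_jN_j\gamma_j=n,\qquad\mathcal E=\frac{n}{\sum_jN_j\gamma_j(1-\gamma_j)} .$$

### 3.1. Separating the High Degrees

Let $J$ be the largest $j$ with $N_j\le n\log^4n$, and let $J_0$ be the largest $j$ with $N_j\le n/\log^4n$. Write $K_j=(P_j(x_a\cdot x_b))_{a,b\le n}$.

**Lemma 1** *Under Assumption 2:*

*a) $\log n/\log d-1\le J\le0.3\log_2n$. Hence $9^J\le n^{0.951}$ and $L_J\le n^{1+o(1)}$.*

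*b) $\lambda_{J_0}/\lambda_{J+1}=n^{o(1)}$ and $\lambda_{J+1}\ge\exp(-\log^2n)$.*

*c) $\sup_{j>J}\mathbb E\|K_j-I\|\to0$.*

**Proof.** a) The lower bound follows from $N_j\le d^j$. For $j=\lfloor0.3\log_2n\rfloor$, Stirling's formula and $d\ge\log_2n$ give $N_j\ge\binom{j+d-2}{j}\ge n^{1.01}$, because $1.3\log1.3-0.3\log0.3>1.01\log2$. So $J<j$.

b) For $j\le J$, (4) gives $N_{j+1}/N_j\ge d/(J+1)\ge3$ and $\lambda_j/\lambda_{j+1}\le d^2$. Since $N_J/N_{J_0+1}\le\log^8n$,
$$\log\frac{\lambda_{J_0}}{\lambda_{J+1}}\le2\log d\left(2+\frac{8\log\log n}{\log(d/(J+1))}\right)=O\big(\log d+(\log\log n)^2\big).$$
The last step uses $\log d/\log(d/(J+1))\le1+\log(J+1)$. The result is $o(\log n)$. The second claim follows from $\lambda_{J+1}\ge e^{-2\nu}d^{-2(J+1)}$.

c) The vectors $Y_j(x_a)$ are independent and isotropic, with squared length $N_j\ge n$. For such vectors, Theorem 5.62 of Vershynin (2012) states that
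$$\mathbb E\|K_j-I\|\le C_0\Big(\log n\cdot\mathbb E\max_a\sum_{b\ne a}(K_j)_{ab}^2\Big)^{1/2}, \tag{6}$$
where $C_0$ is an absolute constant.

Let $z$ be uniform on the sphere and let $\rho=z_1^2+z_2^2$, so that $\mathbb P[\rho>u]=(1-u)^{(d-2)/2}$. Choose $u$ to make this probability $n^{-3}$. Then $u\le\min\{1-2^{-7},\,7\log n/d\}$.

We claim that $u^{J+1}\le\zeta:=\log^{-4}n$. If $d\le\log^2n$, this holds because $J+1\ge\log n/(2\log\log n)$. Otherwise it holds because $u\le7/\log n$ and $J\to\infty$.

Laplace's integral formula reads $P_j(s)=\mathbb E[(z_1+\mathrm iz_2)^j\mid z_1=s]$. For $j>J$, Jensen's inequality gives $P_j(s)^2\le\zeta+\mathbb P[\rho>u\mid z_1=s]$, and so
$$P_j(s)^2\le\min\{P_j(s)^2,\zeta\}+\mathbb P[\rho>u\mid z_1=s].$$
Summed over all pairs $a\ne b$ with $s=x_a\cdot x_b$, the last term has expectation at most $1/n$.

Given $x_a$, the sum $T_a=\sum_{b\ne a}\min\{(K_j)_{ab}^2,\zeta\}$ has independent terms in $[0,\zeta]$ and mean at most $n/N_j\le\zeta$. Hence $\mathbb Ee^{T_a/\zeta}\le e^{e-1}$, and $\mathbb E\max_aT_a\le\zeta(\log n+2)$. The right side of (6) is therefore $O(1/\log n)$, uniformly in $j>J$. ∎

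Part c) says that the degrees above $J$ act as a ridge. We set its size to
$$\tau=\kappa\sum_{j>J}N_j\gamma_j=\sum_{j>J}\lambda_jN_j(1-\gamma_j).$$
For $j>J$ we have $\gamma_j\le n/N_j\le\log^{-4}n$. Together with (5), this gives
$$\tau=(1+o(1))\sum_{j>J}\lambda_jN_j,\qquad n\lambda_{J+1}\le\tau\le e^\nu\lambda_jN_j\quad(j\le J). \tag{7}$$

### 3.2. A Formula for the Ridge Objective

For a weight function $w$ from the sphere to $\mathbb R^n$, put $\|w\|^2=\int|w|^2dP$ and
$$b_j(w)=\frac1{N_j}\int\Big|Y_j(x)-\sum_aw_a(x)Y_j(x_a)\Big|^2dP(x).$$
Thus $b_j(w)$ is the squared bias of the weights $w$, averaged over the harmonics of degree $j$. For a positive vector $p=(p_0,\dots,p_J,p_*)$, define $s(p)$ and $\kappa(p)>0$ by
$$s(p)=\min_w\Big\{\sum_{j\le J}p_jN_jb_j(w)+p_*(1+\|w\|^2)\Big\}, \tag{8}$$
$$\sum_{j\le J}\frac{N_jp_j}{p_j+\kappa(p)}+\frac{p_*}{\kappa(p)}=n. \tag{9}$$
At $p^\circ=(\lambda_0,\dots,\lambda_J,\tau)$ we have $\kappa(p^\circ)=\kappa$.

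**Lemma 2** *If each coordinate of $p$ is within a factor $2$ of that of $p^\circ$, then*
$$\mathbb E|s(p)-n\kappa(p)|\le n^{-0.024}\,\tau .$$

**Proof.** Write $O^*(z)$ for a quantity bounded in absolute value by $zn^{o(1)}$, uniformly in $p$ and in all indices. Put $\varepsilon=n^{-0.0245}$.

Let $\psi(x)=(Y_0(x),\dots,Y_J(x))$ and $\psi_a=\psi(x_a)$. This vector is isotropic, and $|\psi(x)|^2=L_J$. Let $\Pi_j$ project onto its $j$-th block, and put
$$G=\Big(\sum_a\psi_a\psi_a^\top+\sum_{j\le J}\frac{p_*}{p_j}\Pi_j\Big)^{-1}.$$
Let $G_a\succeq G$ be the same matrix with the $a$-th sample omitted. Solving the ridge problem (8) at each $x$ gives
$$s(p)=p_*\Big(1+\int q\,dP\Big),\qquad q(x)=\psi(x)^\top G\psi(x).$$

*Step 1: a crude bound on $G_a$.* Let $D=\sum_{j\le J}(\lambda_{J_0}/\lambda_j)\Pi_j$. For $b\neq a$, consider the independent positive semidefinite matrices
$$\frac{1}{n-1}(I+D)^{-1/2}(\psi_b\psi_b^\top+D)(I+D)^{-1/2}.$$
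Their expectations sum to $I$. By (5), each has norm at most
$$\varrho=\frac{1+(J+1+e^\nu)N_{J_0}}{n-1}=O(\log^{-3}n).$$
The matrix Chernoff bound (Tropp, 2012) says that their sum dominates $I/2$, except with probability $L_Je^{-1/(8\varrho)}$. Outside this exceptional event,
$$\sum_{b\ne a}\psi_b\psi_b^\top+nD\succeq\frac{n-1}2I .$$
By (7) and Lemma 1 b), $n\lambda_{J_0}/\tau\le n^{o(1)}$, so then $\|G_a\|=O^*(1/n)$. On the exceptional event we still have $\|G_a\|\le4/\tau\le\exp(\log^2n)$. Therefore
$$\mathbb E\|G_a\|^4=O^*(n^{-4}). \tag{10}$$

*Step 2: concentration of $q$.* By rotation invariance, $\bar q=\mathbb Eq(x)$ does not depend on $x$. By (10), $\bar q=\mathbb E\operatorname{tr}G=O^*(1)$. Fix $x$. The Sherman–Morrison formula gives
$$0\le\psi(x)^\top G_a\psi(x)-q(x)\le\big(\psi(x)^\top G_a\psi_a\big)^2 .$$
A polynomial $g$ of degree at most $J$ on the sphere satisfies $\mathbb Eg^4\le9^J(\mathbb Eg^2)^2$ (Beckner, 1992). Applying this in the variable $x_a$, we get
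$$\mathbb E\big(\psi(x)^\top G_a\psi(x)-q(x)\big)^2\le9^JL_J^2\,\mathbb E\|G_a\|^4=O^*(\varepsilon^2/n).$$
The Efron–Stein inequality now yields $\mathbb E(q(x)-\bar q)^2=O^*(\varepsilon^2)$ for every fixed $x$. By the last display, the same holds with $G_a$ in place of $G$. Since $x_a$ is independent of $G_a$, the variable $q_a=\psi_a^\top G_a\psi_a$ also satisfies $\mathbb E(q_a-\bar q)^2=O^*(\varepsilon^2)$.

*Step 3: an equation for $\bar q$.* Put $g_j=\mathbb E\operatorname{tr}\Pi_jG$, so that $\sum_jg_j=\bar q$. Taking the trace of $\Pi_jGG^{-1}$ gives
$$N_j=\sum_a\frac{\psi_a^\top\Pi_jG_a\psi_a}{1+q_a}+\frac{p_*}{p_j}\operatorname{tr}\Pi_jG .$$
Each numerator is at most $L_J\|G_a\|$ in absolute value. By the Cauchy–Schwarz inequality, replacing $q_a$ by $\bar q$ changes the expectation of each summand by $O^*(\varepsilon)$. The numerator has expectation $\mathbb E\operatorname{tr}\Pi_jG_a=g_j+O^*(1/n)$, because $G_a-G$ has rank one and norm at most $\|G_a\|$. With $\hat\kappa=p_*(1+\bar q)/n$, we obtain
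$$N_j=g_j\Big(\frac{p_*}{\hat\kappa}+\frac{p_*}{p_j}\Big)+O^*(n\varepsilon).$$
Multiply by $p_j/(p_j+\hat\kappa)$ and sum over $j\le J$. Since $\bar q\,p_*/\hat\kappa=n-p_*/\hat\kappa$, the number $\hat\kappa$ satisfies (9) up to an error $O^*(n\varepsilon)$.

Every term on the left of (9) decreases in $\kappa(p)$, so $|p_*/\hat\kappa-p_*/\kappa(p)|=O^*(n\varepsilon)$. As $p_*/\hat\kappa=n/(1+\bar q)$ and $\bar q=O^*(1)$, it follows that
$$n\kappa(p)/p_*=1+\bar q+O^*(\varepsilon).$$
By Step 2, $\mathbb E|s(p)/p_*-1-\bar q|=O^*(\varepsilon)$, which completes the proof. ∎

### 3.3. The Risk of the Interpolant

The bias and variance of the ridge weights are partial derivatives of the concave function $s$, so Lemma 2 determines them. Let $f_j$ be the component of $f$ of degree $j$.

**Theorem 3** *Under Assumption 2, there are events $\Omega_n$, depending only on the inputs, such that $\mathbb P[\Omega_n]\to1$ and $1+V_n=(1+o(1))\mathcal E$ on $\Omega_n$. Moreover, uniformly in $f\in L^2(P)$,*
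$$\mathbb E[R_n\mathbf 1_{\Omega_n}]=\sigma^2(\mathcal E-1)+\mathcal E\sum_j(1-\gamma_j)^2\|f_j\|^2+o(\mathcal E)\,(\sigma^2+\|f\|^2).$$

**Proof.** Write $K=\bar K+\tau\Delta$, where $\bar K=\sum_{j\le J}\lambda_jN_jK_j+\tau I$. By (7) and Lemma 1 c), $\mathbb E\|\Delta\|\to0$.

Put $\eta=n^{-0.01}$. Let $\Omega_n$ be the event that $\|\Delta\|\le(\mathbb E\|\Delta\|)^{1/2}$ and that
$$|s(p)-n\kappa(p)|\le\eta^2\tau$$
holds for $p^\circ$ and for the $2(J+2)$ vectors obtained by multiplying one of its coordinates by $1\pm\eta$. By Lemma 2 and Markov's inequality, $\mathbb P[\Omega_n]\to1$. The event is invariant under a common rotation of the inputs. We work on it from now on.

*Step 1: the ridge weights.* Let $\mathcal E(p)$ be defined by
$$\frac n{\mathcal E(p)}=\sum_{j\le J}\frac{N_jp_j\kappa(p)}{(p_j+\kappa(p))^2}+\frac{p_*}{\kappa(p)} .$$
Then $\mathcal E(p^\circ)=(1+o(1))\mathcal E$, because $\gamma_j\le\log^{-4}n$ for $j>J$. Differentiating (9) gives
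$$n\frac{\partial\kappa}{\partial p_*}=\mathcal E(p),\qquad n\frac{\partial\kappa}{\partial p_j}=\mathcal E(p)\,N_j\Big(\frac{\kappa(p)}{p_j+\kappa(p)}\Big)^2 .$$
The function $\kappa(p)$ is increasing in each coordinate and homogeneous of degree one. So if one coordinate changes by a factor in $[1-\eta,1+\eta]$, then $\kappa(p)$ and all these derivatives change by factors $1+O(\eta)$.

The minimizer in (8) at $p^\circ$ is $\bar w(x)=\bar K^{-1}k_x^{\le J}$, where $k_x^{\le J}$ is the part of $k_x$ of degree at most $J$. The objective at $\bar w$ is linear in $p$, dominates $s(p)$, and equals it at $p^\circ$. Each of its coefficients therefore lies between the forward and backward difference quotients of $s$ at $p^\circ$.

For a coordinate of size $p_i^\circ$, the quotients with step $\eta p_i^\circ$ differ from those of $n\kappa(p)$ by at most $2\eta\tau/p_i^\circ$. Using $\tau\le e^\nu\lambda_jN_j$, we conclude that, uniformly in $j\le J$,
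$$1+\|\bar w\|^2=\mathcal E+o(\mathcal E),\qquad b_j(\bar w)=\mathcal E(1-\gamma_j)^2+o(\mathcal E). \tag{11}$$

*Step 2: the interpolation weights.* From $K\ell(x)=k_x$ we get
$$\ell-\bar w=\tau\bar K^{-1}r,\qquad r(x)=\tau^{-1}(k_x-k_x^{\le J})-\Delta\ell(x).$$
The first term of $r$ has squared norm $n\tau^{-2}\sum_{j>J}\lambda_j^2N_j$, which by (7) is $O(n/N_{J+1})=o(1)$. Since $\bar K\succeq\tau I$,
$$\|\ell-\bar w\|\le\|r\|\le o(1)+o(1)\|\ell\| .$$
Hence $\|r\|^2=o(\mathcal E)$, and $V_n=\|\ell\|^2=\mathcal E-1+o(\mathcal E)$.

For $j\le J$ we have $K_j\preceq\bar K/(\lambda_jN_j)$. The triangle inequality then gives
$$\Big(\sqrt{b_j(\ell)}-\sqrt{b_j(\bar w)}\Big)^2\le\int(\ell-\bar w)^\top K_j(\ell-\bar w)\,dP\le\frac{\tau\|r\|^2}{\lambda_jN_j}=o(\mathcal E).$$
So the second relation in (11) holds for $\ell$ as well. For $j>J$, expanding the square gives
$$|b_j(\ell)-1-V_n|\le2\sqrt{nV_n/N_j}+\|K_j-I\|\,V_n .$$
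Together with Lemma 1 c), this shows that, uniformly over all $j\ge0$,
$$\mathbb E[b_j(\ell)\mathbf 1_{\Omega_n}]=\mathcal E(1-\gamma_j)^2+o(\mathcal E). \tag{12}$$

*Step 3: a fixed target.* The map
$$f\mapsto\mathbb E\Big[\mathbf 1_{\Omega_n}\Big\|f-\sum_af(x_a)\ell_a\Big\|^2\Big]$$
is a rotation-invariant quadratic form on $L^2(P)$. It is bounded, because $\|\ell\|$ is bounded on $\Omega_n$. The spaces of harmonics are irreducible and pairwise inequivalent, so by Schur's lemma the form equals $\sum_jc_j\|f_j\|^2$ for some constants $c_j$. Averaging over an orthonormal basis of degree $j$ identifies $c_j$ with the left side of (12). Substituting in (1) proves the theorem. ∎

**Corollary 3** *Let Assumption 2 hold, let $\|f\|$ stay bounded, and let $t$ satisfy $L_t<n<L_{t+1}$.*

*a) If $L_t/n$ and $n/L_{t+1}$ stay bounded away from $1$, then $R_n$ is bounded in probability.*

*b) If both ratios tend to $0$ and $\sum_{j>t}\|f_j\|^2\to0$, then $R_n\to0$ in probability.*

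**Proof.** We have $\sum_{j>t}N_j\gamma_j\ge n-L_t$. Since the $\gamma_j$ decrease, also $\gamma_j\le n/L_{t+1}$ for $j>t$. These two facts give the known estimate (Zhou et al., 2024; Medvedev et al., 2024)
$$\mathcal E\le(1-L_t/n)^{-1}(1-n/L_{t+1})^{-1}.$$
Theorem 3 and Markov's inequality now prove a).

In case b), $\mathcal E\to1$. By (5), $n-L_t\le e^\nu\lambda_tN_t/\kappa$. So for $j\le t$,
$$1-\gamma_j\le\frac\kappa{\lambda_t}\le\frac{e^\nu L_t}{n-L_t}\to0 .$$
Hence $\mathbb E[R_n\mathbf 1_{\Omega_n}]\to0$. ∎

**Remark 2** *Assumption 2 forces $t\to\infty$, so the condition on $f$ is mild. It holds for polynomials of bounded degree. It also holds for all $O(\sqrt d)$-Lipschitz functions, such as $x\mapsto\max\{\sqrt d\,u\cdot x,0\}$ with $|u|=1$, because $\sum_jj(j+d-2)\|f_j\|^2=\int|\nabla f|^2dP$.*

We can now show that both parts of Corollary 2 are sharp.

**Corollary 4** *Let $d\to\infty$, let $t=t(d)\to\infty$ with $t\le d/4$, and put $n=\lfloor\sqrt{L_tL_{t+1}}\rfloor$. Let $\|f\|$ stay bounded, with $\sum_{j>t}\|f_j\|^2\to0$. Then, for large $d$,*
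$$\log_2n\le d\le(d/t)\log n .$$
*If $t=\lfloor d/4\rfloor$, then $R_n$ is bounded away from zero and infinity in probability. If $d/t\to\infty$, however slowly, then $R_n\to0$ in probability.*

**Proof.** By Stirling's formula, $n\le L_{t+1}\le\binom{d+t+1}{d}\le2^d$. By (4), $n\ge N_i\ge d^i/i!$ for every $i\le t$. Fixed values of $i$ show that $d=n^{o(1)}$, so Assumption 2 holds. The value $i=t$ shows that $\log n\ge t$.

Again by (4), $L_{t+1}/L_t\ge d/(t+1)$. So both ratios in Corollary 3 are at most $(1+o(1))\sqrt{t/d}$, and the upper bounds on $R_n$ follow.

Finally, let $t=\lfloor d/4\rfloor$. Corollary 2 b) and its proof show that $V_n$ exceeds a positive constant with probability bounded away from zero. By Theorem 3, $\mathcal E$ is then bounded away from $1$. Hence $V_n$ exceeds a positive constant with probability tending to one. ∎

**Remark 3** *When $d/\log n\to\infty$, the ratios $L_{t+1}/L_t$ diverge, so Corollary 3 b) covers most sample sizes on a logarithmic scale. The peaks $n=L_t$ must be excluded. At such a peak, the sums $\sum_{j\le t}N_j(1-\gamma_j)$ and $\sum_{j>t}N_j\gamma_j$ are equal. The first is at most $n\kappa/\lambda_t$, and by (4) and (5) the second is $O(n\lambda_t/(t\kappa))$. So both are $O(n/\sqrt t)$, and $\mathcal E$ is at least of order $\sqrt t$. By Theorem 3, the risk diverges there.*

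## 4. Discussion

Corollaries 2 and 4 locate both transitions at $d\asymp\log n$. We close by examining a) the role of Assumption 1, b) the relation to earlier techniques, and c) the gaps that remain.

### 4.1. On Assumption 1

The usual default for the bandwidth takes $h^2$ proportional to the total variance of the inputs, which makes $\nu$ constant. Assumption 1 allows more than this, but it cannot be weakened to $\nu=O(\log n)$ in the variance bound behind Corollary 2 b).

To see this, take the sphere with $d=\lceil17\log n\rceil$ and $\nu=3\log n$. With probability tending to one, all inner products between distinct points among $x_1,\dots,x_n,X$ are below $1/2$. All the corresponding kernel values are then at most $n^{-3/2}$, and $v(X)\to0$. Our results thus concern bandwidths at the scale of the data, and not bandwidths tuned to be much smaller.

Theorem 2 needs no density and no condition on the eigenfunctions. Its proof uses only that the $n+1$ inputs are exchangeable and almost surely distinct. It therefore also covers a Gaussian kernel placed on top of a pretrained feature map with non-atomic output, in which case $d$ is the number of features.

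### 4.2. Comparison with Earlier Analyses

The closest work is that of Medvedev et al. (2024), whose results concern the predicted risk on the sphere. Theorem 3 shows that, for the Gaussian kernel under Assumption 2, this prediction describes the actual risk. The range includes both of their sub-polynomial scalings. Corollary 4 lowers the dimension at which benign overfitting is exhibited from $\exp(\Theta(\sqrt{\log n}))$ to any diverging multiple of $\log n$, and Corollary 2 shows that no non-atomic distribution does better.

Cheng et al. (2024) prove catastrophic overfitting for exponentially decaying spectra, after replacing the eigenfunctions by independent sub-Gaussian variables. Theorem 2 makes no such replacement. Its proof uses the classical Fock space description of the Gaussian kernel (Bargmann, 1961; Steinwart et al., 2006). The relation $A_l\Phi=\Phi X_l$ is a displacement equation, and the idea that such equations force singular values apart is developed by Beckermann and Townsend (2017) for displacements of low rank. Theorem 1 relies instead on the commutator of $A_l$ and $A_l^*$, which keeps the dependence on $d$ explicit.

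In Section 3, the treatment of high degrees as a ridge follows Ghorbani et al. (2021). The leave-one-out equation is standard in random matrix theory (Silverstein and Bai, 1995), and differentiation with respect to the eigenvalues appears in the heuristic derivation of Simon et al. (2023).

Rigorous general risk formulas (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024) assume concentration of arbitrary quadratic forms in the features. Lemma 2 needs only one form, which it controls by fixing the test point and varying the training set. The loss $9^J$ from hypercontractivity is then offset by a factor $1/n$. This is what allows sample sizes exponential in $d$.

### 4.3. On Strengthening the Bounds

Three points are not settled here. First, for $d=A\log n$ with $A<1/\log2$ we prove inconsistency, but no upper bound on the risk. Second, we do not claim that the rate $n^{1/(d+1)}$ is optimal, only that the resulting condition $d=o(\log n)$ is. Third, Theorem 3 depends on rotation invariance. Other distributions may need far more than $\log n$ dimensions, and Corollary 2 only shows that none needs fewer.
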